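# Unique solvability of regularized systems with unipotent Jacobians in three unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing-type algorithms for a system of equalities and inequalities replace its defining map $f$ by $f+\mu I$, and assume that $f'(x)+\mu I$ is invertible. We ask whether the regularized system must then have exactly one solution in the most favourable case, where all eigenvalues of $f'(x)$ equal one fixed number. In the plane the answer is known to be yes. We construct an explicit real analytic, semialgebraic map $h:\mathbb R^3\to\mathbb R^3$ with nilpotent Jacobian such that $I+th$ is neither injective nor surjective for any real $t\ne0$. For a second real analytic map $h$ with nilpotent Jacobian, $I+h$ has an infinite fibre. Thus three is the least dimension in which a $C^1$ map with unipotent Jacobian can fail to be injective. We also classify the entire maps $h:\mathbb C^3\to\mathbb C^3$ with nilpotent Jacobian, and show that $I+th$ is always bijective for them. In particular, every polynomial map in three variables with unipotent Jacobian is invertible.

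*MSC:* 65H10; 26B10; 14R15

*Keywords:* System of equalities and inequalities; Smoothing path; Unipotent Jacobian; Global injectivity; Nilpotent Jacobian

## 1. Introduction

A smoothing-type algorithm solves a problem by applying Newton's method to a family of smooth, regularized equations. Huang, Zhang and Wu [1] developed such an algorithm for inequalities. Zhang and Huang [2] extended it to the system

$$f_{\mathcal I}(x)\le0,\qquad f_{\mathcal E}(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is $C^1$, $\mathcal I=\{1,\dots,m\}$ and $\mathcal E=\{m+1,\dots,n\}$. Their Newton equations are solvable because of the condition

$$f'(x)+\mu I\ \text{ is invertible for all }x\in\mathbb R^n,\ \mu>0 \tag{1.2}$$

[2, Assumption 3.1]. Their convergence theorem uses a further growth condition, which makes $f+\mu I$ proper.

It is natural to ask what a condition on eigenvalues, such as (1.2), gives by itself. Does it make the regularized equations uniquely solvable, so that there is a smoothing path to follow? Conditions on principal minors are known to give results of this kind [3,4]. For $n=2$, (1.2) implies that $f+\mu I$ is injective [5], but this fails in some higher dimensions [6].

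The extreme case is $f=\lambda I+h$, with $\lambda\ge0$ and $h'(x)$ nilpotent. Then $f+\mu I$ is a multiple of $I+th$, where $t=1/(\lambda+\mu)$. The Jacobian of $I+th$ is *unipotent*: all its eigenvalues equal one. No condition on eigenvalues can distinguish such a map from the identity. Its injectivity is a long-studied question [7–10], on which the closest earlier results are the following.

- Campbell [8] proved that every $C^1$ map of $\mathbb R^2$ with unipotent Jacobian is bijective; see also Chamberland [9].
- The Jacobian conjecture was disproved in 2026 by a polynomial map in three variables announced by Alpöge; see [11,12]. That map has constant Jacobian determinant. The reduction of Bass, Connell and Wright [13] turns it into a unipotent example, but only by adding variables.
- Polynomial maps in three variables with nilpotent Jacobian and linearly independent components were found by van den Essen [14, Chapter 7]. Chamberland and van den Essen [15] and Yan and de Bondt [16] classified such maps under restrictions on the form of the components.

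To our knowledge, the published work leaves dimension three open, both for smooth maps and for general polynomial maps. We settle both cases, and the answers are opposite.

The basic counterexample is short. For $x\in\mathbb R^3$, put

$$P(v)=\tfrac16v^3+\tfrac12x_3v^2+x_2v+x_1 .$$

Let $v$ be the largest real root of $2PP''-(P')^2=1$, and define

$$h(x):=\bigl(v-\tfrac12\rho v^2,\ \rho v,\ -\rho\bigr),\qquad \rho:=P'(v)/P(v). \tag{1.3}$$

Then $h$ is real analytic on $\mathbb R^3$ and $h'(x)$ is nilpotent everywhere, but $x+2h(x)=(0,1,0)$ has two solutions. Variants of (1.3) fail for every $t\neq0$, or have an infinite fibre (Theorems 4.1 and 4.2).

In contrast, we find all *entire* maps $h:\mathbb C^3\to\mathbb C^3$ with nilpotent Jacobian, and invert $I+th$ for each of them (Theorem 5.1). This covers polynomials, as well as sums, products and compositions of polynomials, exponentials, sines and cosines.

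Section 2 relates the smoothing equations to $f+\mu I$. Section 3 constructs a class of maps with nilpotent Jacobians, and Section 4 derives the counterexamples. Section 5 treats entire maps. Examples and consequences are collected in Section 6, and Section 7 concludes.

We write $I$ for both the identity matrix and the identity map. The product $a\cdot b=\sum_i a_ib_i$ is bilinear, also over $\mathbb C$. For a vector $x$ with three components, $\bar x:=(x_1,x_2)$. Letter subscripts denote partial derivatives.

## 2. The smoothing equations

For $\mu>0$, the function $\phi(\mu,a)$ of [1,2] equals $0$ if $a\le-\mu$, equals $(\mu+a)^2/(4\mu)$ if $|a|<\mu$, and equals $a$ if $a\ge\mu$. With $\mu$ held fixed, the reformulation of (1.1) in [2] is

$$H_\mu(x,s):=\begin{pmatrix}f_{\mathcal I}(x)+\mu x_{\mathcal I}-s\\ f_{\mathcal E}(x)+\mu x_{\mathcal E}\\ (\phi(\mu,s_i)+\mu s_i)_{i\in\mathcal I}\end{pmatrix}=0,\qquad (x,s)\in\mathbb R^{n+m}. \tag{2.1}$$

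**Proposition 2.1.** *The map $H_\mu$ is injective (resp., surjective) if and only if $f+\mu I$ is. The solutions of (2.1) correspond bijectively to those of*

$$f(x)+\mu x=\sigma(\mu)\mathbf 1_{\mathcal I},$$

*where $\mathbf 1_{\mathcal I}$ is the indicator vector of $\mathcal I$, and $\sigma$ is a continuous function with $-\mu<\sigma(\mu)<0$.*

**Proof.** The function $a\mapsto\phi(\mu,a)+\mu a$ has derivative at least $\mu$, so it is a bijection of $\mathbb R$. Its zero $\sigma(\mu)$ lies in $(-\mu,0)$ and is continuous in $\mu$. Thus the last block of $H_\mu$ determines $s$. For fixed $s$, the other blocks form a translate of $f+\mu I$. □

## 3. A class of maps with nilpotent Jacobians

Let $\kappa,\zeta_0,\varepsilon$ be real analytic functions on $\mathbb R$. For $x\in\mathbb R^3$ and $v,t\in\mathbb R$, define

$$\begin{aligned}
\zeta(v;x)&:=\zeta_0(v)+x_2+x_3v,\\
P_t(v;x)&:=x_1+\int_0^v\kappa(r)\zeta(r;x)\,dr-tv,\\
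\Omega_t(v;x)&:=2P_t\zeta'-\kappa\zeta^2+2t\zeta-\varepsilon .
\end{aligned}\tag{3.1}$$

Primes on these functions denote derivatives in $v$.

**Assumption 3.1.**

(i) $\kappa>0$, $\kappa'\le0$, $\zeta_0''>0$, $\varepsilon>0$ and $\varepsilon'\le0$.

(ii) For every $x$, the set $U_x:=\{v:\ P_0(v;x)>0,\ \Omega_0(v;x)>0\}$ is nonempty and bounded below.

Since $P_t'=\kappa\zeta-t$, part (i) gives

$$\Omega_t'=2P_t\zeta_0''-\kappa'\zeta^2-\varepsilon'>0\qquad\text{wherever }P_t>0. \tag{3.2}$$

**Lemma 3.1.** *Under Assumption 3.1, for every $x$ there is exactly one $v=v(x)$ with $P_0(v;x)>0$ and $\Omega_0(v;x)=0$. It is the largest real zero of $\Omega_0(\cdot\,;x)$.*

**Proof.** At a zero of $P_0$ we have $\Omega_0=-\kappa\zeta^2-\varepsilon<0$.

Suppose that $P_0(v_0)>0$ and $\Omega_0(v_0)\ge0$. By (3.2), $\Omega_0$ increases strictly to the right of $v_0$ as long as $P_0$ stays positive. Hence $P_0$ never reaches zero, and $(v_0,\infty)\subset U_x$. This proves uniqueness and the last assertion.

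It also shows that the open set $U_x$ is a half-line $(v_*,\infty)$. At $v_*$ we have $P_0\ge0$ and $\Omega_0\ge0$, so $P_0>0$. Since $v_*\notin U_x$, it follows that $\Omega_0(v_*)=0$. □

With $v=v(x)$, define

$$h(x):=\bigl(v-\rho K(v),\ \rho v,\ -\rho\bigr),\qquad \rho:=\frac{\zeta(v;x)}{P_0(v;x)},\qquad K(v):=\int_0^v\kappa(r)(v-r)\,dr. \tag{3.3}$$

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. Then:*

(i) *$h$ is real analytic on $\mathbb R^3$, and $h'(x)$ is nilpotent of rank two at every point;*

(ii) *for $t\in\mathbb R$ and $y\in\mathbb R^3$, the solutions of $x+th(x)=y$ correspond bijectively to the numbers $v$ satisfying*

$$P_t(v;y)>0,\qquad \Omega_t(v;y)=0. \tag{3.4}$$

**Proof.** For fixed $v$ and $t$, the map $x\mapsto(P_t,\zeta,\zeta')(v;x)$ is affine. Its linear part $M(v)$ is triangular with unit diagonal. For $a>0$ and $b,v\in\mathbb R$, we can therefore define a point $X^t=X^t(a,b,v)$ by

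$$(P_t,\zeta,\zeta')(v;X^t)=(a,b,G),\qquad G:=\frac{\varepsilon(v)+\kappa(v)b^2-2tb}{2a}. \tag{3.5}$$

Given the first two equations in (3.5), the third says that $\Omega_t(v;X^t)=0$. Thus the preimages of $y$ under $X^t$ correspond bijectively to the solutions of (3.4). By Lemma 3.1, $X^0$ is a bijection onto $\mathbb R^3$.

Differentiating (3.5) gives

$$MX^t_a=(1,0,G_a),\qquad MX^t_b=(0,1,G_b),\qquad MX^t_v=(t-\kappa b,\,-G,\,G_v-\zeta_0'').$$

Since $G_a=-G/a$ and $G_b=(\kappa b-t)/a$, we obtain

$$\det(X^t_a,X^t_b,X^t_v)=G_v-\zeta_0''+(\kappa b-t)G_a+GG_b=\frac{\varepsilon'+\kappa'b^2}{2a}-\zeta_0''. \tag{3.6}$$

This number is negative and does not depend on $t$. In particular, $X^0$ is an analytic diffeomorphism. In these coordinates $\rho=b/a$, so $h$ is analytic.

Now let $x=X^0(a,b,v)$. By (3.3),

$$\zeta(r;x+th(x))=\zeta(r;x)+t\rho(v-r),\qquad P_t(v;x+th(x))=P_0(v;x).$$

Comparison with (3.5) shows that

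$$(I+th)\circ X^0=X^t .$$

This proves (ii). Together with (3.6), it gives $\det(I+th'(x))=1$ for all $t$, so $h'(x)$ is nilpotent.

Finally, $x\mapsto(v,\rho)$ is a submersion. The derivatives of (3.3) in $v$ and $\rho$ are $(1-\rho K',\rho,0)$ and $(-K,v,-1)$, which are independent. Hence $h'(x)$ has rank two. □

## 4. Failure of unique solvability for $n\ge3$

First take $\kappa=1$ and $\zeta_0=v^2/2$. As $y$ varies, $Q:=P_t(\cdot\,;y)$ runs through all real cubics with leading coefficient $1/6$. Since $Q'=\zeta-t$,

$$\Omega_t=2QQ''-(Q')^2+t^2-\varepsilon . \tag{4.1}$$

We have $Q\to\pm\infty$ as $v\to\pm\infty$. If $\varepsilon$ is positive and nonincreasing, then also $\Omega_t\sim v^4/12$ as $v\to+\infty$. Thus Assumption 3.1 holds for every such analytic $\varepsilon$. The choice $\varepsilon=1$ gives (1.3).

**Theorem 4.1.** *There is a real analytic, semialgebraic map $h:\mathbb R^3\to\mathbb R^3$ with everywhere nilpotent Jacobian such that, for every real $t\ne0$, the map $I+th$ is neither injective nor surjective.*

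**Proof.** Take $\kappa=1$, $\zeta_0=v^2/2$ and $\varepsilon(v)=\sqrt{1+v^2}-v$. All conditions defining $h$ are then semialgebraic. Given $t\ne0$, choose $r$ so large that $\varepsilon(r)<3t^2/4$.

Choose $y$ with $Q=(v-r)^3/6$. Then $Q>0$ exactly on $(r,\infty)$, and $\Omega_t(r)=t^2-\varepsilon(r)>0$. By (3.2), system (3.4) has no solution. Hence $y$ is not in the image of $I+th$.

Next put $d=\sqrt{3|t|}$, and choose $y$ with

$$Q=\tfrac16(v-r+d)(v-r)(v-r-d).$$

Then $Q>0$ exactly on $(r-d,r)$ and $(r+d,\infty)$. Moreover, $Q'(r\pm d)=|t|$ and $Q'(r)=-|t|/2$. By (4.1),

$$\Omega_t(r\pm d)=-\varepsilon(r\pm d)<0,\qquad \Omega_t(r)=\tfrac34t^2-\varepsilon(r)>0 .$$

Since $\Omega_t\to+\infty$ as $v\to+\infty$, each of the two intervals contains exactly one solution of (3.4). Hence $y$ has two preimages. □

**Theorem 4.2.** *There are a real analytic map $h:\mathbb R^3\to\mathbb R^3$ with everywhere nilpotent Jacobian and infinitely many points $x$ with $x+h(x)=0$.*

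**Proof.** Put $Q(v)=\frac13(2+\cos v)\sin v$. Then $Q'=\frac13(2\cos^2v+2\cos v-1)\in[-\frac12,1]$ and $|Q''|\le\frac43$. Take

$$\kappa=(1+Q')e^{-3v},\qquad \zeta_0=e^{3v},\qquad \varepsilon=1 .$$

Assumption 3.1(i) holds because $Q''<3(1+Q')$.

We check part (ii). As $v\to+\infty$, we have $P_0=v+O(1)$ and $\Omega_0\sim6ve^{3v}$, so $U_x$ is nonempty. As $v\to-\infty$, there are three cases.

- If $x_3\ne0$, then $P_0\zeta'=O(|v|e^{-3v})$, while $\kappa\zeta^2$ has exact order $v^2e^{-3v}$.
- If $x_3=0$ and $x_2\ne0$, then $P_0\zeta'=O(1)$, while $\kappa\zeta^2\to\infty$.
- If $x_2=x_3=0$, then $\Omega_0\to-1$.

In each case $\Omega_0$ is eventually negative, so $U_x$ is bounded below.

For $t=1$ and $y=0$ we have $P_1=Q$. At a zero of $Q$,

$$\Omega_1=e^{3v}(1-Q')-1 .$$

For every integer $j\ge0$, $Q$ is positive on $(2j\pi,(2j+1)\pi)$. The value of $\Omega_1$ is $-1$ at the left endpoint and $\frac43e^{3v}-1>0$ at the right endpoint. Each of these intervals therefore contains a solution of (3.4). □

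**Corollary 4.1.** *Let $n\ge3$, $0\le m\le n$ and $\lambda\ge0$. There is a real analytic, semialgebraic map $f:\mathbb R^n\to\mathbb R^n$ such that every eigenvalue of every $f'(x)$ equals $\lambda$, but $H_\mu$ is neither injective nor surjective for any $\mu>0$.*

**Proof.** With $h$ from Theorem 4.1, take $f(x)=\lambda x+(h(x_1,x_2,x_3),0,\dots,0)$ and apply Proposition 2.1. □

## 5. Global solvability of entire systems in three unknowns

A *linear conjugation* replaces $h(x)$ by $T^{-1}h(Tx)$, with $T$ invertible. Linear conjugations and translations of the variable preserve both the nilpotency of $h'$ and the bijectivity of $I+th$.

**Theorem 5.1.** *An entire map $h:\mathbb C^3\to\mathbb C^3$ has everywhere nilpotent Jacobian if and only if, after a linear conjugation, it has one of the following forms.*

(i) *The component $h_3$ is constant and, for each fixed $x_3$,*

$$\bar h=a+\psi(\ell\cdot\bar x)\,e,\qquad \ell\cdot e=0,$$

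*where $a,\ell,e\in\mathbb C^2$ and the entire function $\psi$ may depend on $x_3$.*

(ii) *There are a symmetric $2\times2$ matrix $M$, a vector $w\in\mathbb C^2$, constants $c,\gamma$ and an entire map $\varphi:\mathbb C\to\mathbb C^2$ with $\frac12\varphi\cdot M\varphi+w\cdot\varphi\equiv\gamma$, such that*

$$h(x)=\bigl(\varphi(q),\ \bar x\cdot(M\varphi(q)+w)+c\bigr),\qquad q=q(x):=x_3-\tfrac12\bar x\cdot M\bar x . \tag{5.1}$$

*In both cases $I+th$ is a bijection of $\mathbb C^3$ for every $t\in\mathbb C$.*

The proof shows that, in rank two, the generic fibres of $h$ are locally conics or lines. It then uses the classical tools of asymptotic coordinates and focal points. We often use the identity theorem in this form: an entire function vanishing on a nonempty open piece of an irreducible algebraic curve or surface vanishes on all of it.

**Lemma 5.1.** *Let $n\in\{2,3\}$, and let $h:\mathbb C^n\to\mathbb C^n$ be entire, with $h'$ everywhere nilpotent of rank at most one. Then the image of $h$ lies in an affine hyperplane.*

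**Proof.** We may assume that $h$ is not constant. Near a point of rank one, write $h=p(u(x))$, with $du\ne0$ and $e:=p'\ne0$. The trace of $h'$ is $du(e)=0$. Hence

$$h\bigl(x+\theta e(u(x))\bigr)=h(x)$$

for small $\theta$, and therefore for all $\theta\in\mathbb C$. Differentiating in $x$ in the direction $e'$ gives

$$\bigl(1+\theta\,du(e')\bigr)\,h'(x+\theta e)e'=du(e')\,e .$$

If $du(e')\ne0$, a suitable $\theta$ makes only the left side vanish. Thus $du(e')=0$.

If $e'$ is everywhere parallel to $e$, as it must be for $n=2$, then the image lies in a line. Otherwise, on a smaller open set, the level sets of $u$ are pieces of planes parallel to $e(u)$ and $e'(u)$. The map $h$ takes distinct constant values on these whole planes. They are therefore disjoint, hence parallel, and so $p'$ stays in a fixed two-dimensional subspace. □

Suppose now that $h:\mathbb C^3\to\mathbb C^3$ is entire, that $h'$ is everywhere nilpotent, and that $h'$ has rank two somewhere. On a small open set $U$, write

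$$h(x)=p(u(x),v(x)).$$

Here $(u,v):U\to D\subset\mathbb C^2$ is a submersion with connected fibres, which we call *local fibres*, and $p$ is an embedding. We pass freely to smaller nonempty connected open sets.

Choose a holomorphic $\nu(u,v)\ne0$ with $\nu\cdot p_u=\nu\cdot p_v=0$. The second fundamental form of $p$ is

$$b_{ij}:=\nu\cdot p_{ij}=-\nu_i\cdot p_j,\qquad i,j\in\{u,v\}.$$

**Lemma 5.2.** *There is a holomorphic function $s(u,v)$ such that $S(u,v;x):=\nu\cdot x-s$ has the following properties.*

(i) *The local fibre over $(u,v)$ lies in the plane $S=0$ and is tangent to the nonzero vector $S_vp_u-S_up_v$.*

(ii) *The function $b_{vv}S_u^2-2b_{uv}S_uS_v+b_{uu}S_v^2$ is constant on each local fibre.*

(iii) *Let $\Phi(u,v;x)$ be holomorphic, and polynomial in $x$. Suppose that each set $\{x:S=\Phi=0\}$ is a connected curve containing the local fibre, and that $d_xS$ and $d_x\Phi$ are independent along it. Then $J:=S_u\Phi_v-S_v\Phi_u$ has no zero on these curves.*

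**Proof.** On $U$, the matrix $h'$ has a single nilpotent Jordan block. Its kernel is thus spanned by a vector $k=h'z$ with $z\in\operatorname{Im}h'$. Both $k$ and $z$ are annihilated by $\nu$. Since $k$ is tangent to the local fibre, $\nu\cdot x$ is constant on it, and this defines $s$.

Differentiating $S(u(x),v(x);x)=0$ gives

$$\nu\cdot dx+S_u\,du+S_v\,dv=0 .$$

Hence $(S_u,S_v)\ne0$ and $S_u\,du(z)+S_v\,dv(z)=0$. As $k=du(z)p_u+dv(z)p_v$, part (i) follows.

The derivatives of $S_u$ and $S_v$ in the direction $S_vp_u-S_up_v$ are $b_{uv}S_u-b_{uu}S_v$ and $b_{vv}S_u-b_{uv}S_v$, respectively. Substitution proves (ii).

For (iii), the identity theorem gives $h(x)=p(u,v)$ on the manifold $W=\{(u,v,x):S=\Phi=0\}$. If $J=0$ at some point, then $W$ has a nonzero tangent vector $(\dot u,\dot v,0)$ there. This gives $\dot up_u+\dot vp_v=0$, a contradiction. □

**Lemma 5.3.** *The form $(b_{ij})$ is degenerate everywhere on $D$.*

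**Proof.** Suppose that it is nondegenerate on an open set. We reach a contradiction in three parts.

*Part 1. The surface $p$ is ruled.* Choose holomorphic asymptotic coordinates, so that $b_{uu}=b_{vv}=0$ and $b_{uv}\ne0$. Then $\nu,\nu_u,\nu_v$ are independent, so $S,S_u,S_v$ are affine coordinates on $\mathbb C^3$. By Lemma 5.2(ii), $S_uS_v=c(u,v)$ on the local fibres.

Suppose that $c\equiv0$. Each local fibre is then part of a line through the point $z(u,v)$ defined by $S=S_u=S_v=0$. Thus $h(z)=p$, which gives $h'(z)z_u=p_u$ and $h'(z)z_v=p_v$. Differentiating $S(u,v;z)=0$ gives $\nu\cdot z_u=\nu\cdot z_v=0$. So $h'(z)$ maps $\operatorname{span}\{p_u,p_v\}$ onto itself, contrary to nilpotency.

We may therefore assume that $c\ne0$. Apply Lemma 5.2(iii) to the hyperbolas given by $\Phi=S_uS_v-c$. We find

$$J=S_u^2S_{vv}-S_v^2S_{uu}-c_vS_u+c_uS_v .$$

Parametrize each hyperbola by $S_u=Y\in\mathbb C\setminus\{0\}$ and $S_v=c/Y$. On it, $S_{uu}$ and $S_{vv}$ are affine functions of $Y$ and $c/Y$. Hence $J$ is a Laurent polynomial in $Y$ with no constant term. Having no zero, it is a multiple of $Y^j$ for some $j\ne0$.

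The exponent $j$ is locally constant in $(u,v)$. Interchanging $u$ and $v$ if necessary, we may assume that $j<0$. The coefficient of $Y^3$ then vanishes, which means that $\nu_{vv}\in\operatorname{span}\{\nu,\nu_v\}$. Therefore

$$\nu_v\cdot p_{vv}=-\nu_{vv}\cdot p_v=0 .$$

Both $p_v$ and $p_{vv}$ are now annihilated by $\nu$ and $\nu_v$. So the curves $u=\text{const}$ on $p$ are straight lines. Moreover, $Y\to\infty$ is the end of the hyperbola with direction $p_v$. Thus

$$J\text{ is bounded at the end of each hyperbola that is parallel to the ruling.} \tag{5.2}$$

Property (5.2) does not depend on the coordinates on $D$, the scaling of $\nu$, or the quadratic equation $\Phi$ of the hyperbola. Each such change multiplies $J$ by a nonzero factor that is constant on the hyperbola. For a change of $\Phi$, this holds because two such equations are proportional on the plane $S=0$.

*Part 2. The level surfaces of $u$ are quadrics.* Use new coordinates $(u,\rho)$ with $p=a(u)+\rho e(u)$, and let primes denote derivatives in $u$. By nondegeneracy, $e,e',a'$ is a basis. Let $\nu_0$ and $\nu_1$ take the values $(0,1,0)$ and $(0,0,1)$ on this basis, and choose $\nu=\nu_0-\rho\nu_1$. Then

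$$b_{\rho\rho}=0,\qquad b_{u\rho}=1,\qquad b_{uu}=(\nu_0-\rho\nu_1)\cdot(a''+\rho e''),\qquad \nu_0'\cdot e=-1,\qquad \nu_1'\cdot e=0 .$$

By Lemma 5.2(ii), the hyperbolas are given by

$$\Phi=S_\rho S_u-\tfrac12b_{uu}S_\rho^2-c=0,$$

with a new nonzero function $c(u,\rho)$.

The end with direction $e$ is $Z:=S_\rho\to0$. There $x=O(1)+O(1/Z)e$ and $S_u=c/Z+O(Z)$. Also $S_{uu}=O(1/Z)$, while $S_{u\rho}=O(1)$ because $\nu_1'\cdot e=0$. As $S_{\rho\rho}=-s_{\rho\rho}$, we obtain

$$J=S_u\Phi_\rho-S_\rho\Phi_u=-\frac{c^2s_{\rho\rho}}{Z^2}-\frac{cc_\rho}{Z}+O(1).$$

By (5.2), $s_{\rho\rho}=c_\rho=0$. Consequently $S=\zeta-\rho\eta$, where $\zeta(u;x)$ and $\eta(u;x)$ are affine in $x$ with linear parts $\nu_0$ and $\nu_1$.

Put $\kappa=\nu_1\cdot e''$. Since $\nu_1'\cdot e=0$ and $\nu_1'\cdot e'=-\kappa$, there are functions $\alpha(u),\tau(u)$ with

$$\eta'=-\kappa\zeta+\alpha\eta+\tau . \tag{5.3}$$

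Substitute $S_\rho=-\eta$, $S_u=\zeta'-\rho\eta'$ and $\rho=\zeta/\eta$ into $\Phi=0$. We find that each level surface of $u$ in $U$ is an open piece of the quadric

$$\mathcal Z_u:\qquad \eta L=-\tfrac12\kappa\zeta^2+\tau\zeta-c,$$

where $L-\zeta'$ is a linear combination of $\zeta$ and $\eta$. The functions $\eta,\zeta,L$ are affine coordinates and $c\ne0$, so $\mathcal Z_u$ is irreducible. By the identity theorem,

$$\eta\,\bigl(h-a(u)\bigr)=\zeta\,e(u)\qquad\text{on all of }\mathcal Z_u. \tag{5.4}$$

*Part 3. The map $h$ would have a pole.* If $(\kappa,\tau)\ne(0,0)$, then $\mathcal Z_u$ contains a point with $\eta=0$ and $\zeta\ne0$. This contradicts (5.4). Hence $\kappa\equiv\tau\equiv0$, and (5.3) shows that the plane $\eta=0$ does not depend on $u$.

After a translation and a linear conjugation, $\eta=\lambda(u)x_3$ with $\lambda\neq0$. The third components of $e$ and $a$ then satisfy $e_3=0$ and $a_3'\ne0$. Now $\mathcal Z_u=\{\lambda x_3L=-c\}$, and $h_3=a_3(u)$ on it. These quadrics are therefore pairwise disjoint.

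The quadrics meet the plane $x_3=1$ in lines, which must be parallel. By a further linear conjugation in $\bar x$, we may assume that $L$ does not depend on $x_2$. The derivative of $L$ along $e$ is $-1$, so $e_1\ne0$ and $\partial L/\partial x_1\ne0$. On $U$ we thus have $\partial u/\partial x_2=0$ and $\partial u/\partial x_1\ne0$.

Differentiating (5.4) in $x_2$ gives

$$x_3\frac{\partial h}{\partial x_2}=E(u):=\frac{\nu_0\cdot(0,1,0)}{\lambda}\,e .$$

Here $E_3=0$. Also $E_1\ne0$, because only multiples of $e$ are annihilated by both $\nu_0$ and $\nu_1$. Differentiating $\operatorname{tr}h'=0$ in $x_2$ yields

$$\frac{E_1'(u)}{x_3}\,\frac{\partial u}{\partial x_1}=0 .$$

So $x_3\,\partial h_1/\partial x_2$ is a nonzero constant on $U$, and hence on $\mathbb C^3$. This is impossible at $x_3=0$. □

**Lemma 5.4.** *Suppose that the image of $h$ is not contained in a plane. Then, after a linear conjugation, $\bar h$ is an entire function of $q=x_3-\frac12\bar x\cdot M\bar x$ for some symmetric matrix $M$.*

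**Proof.** The form $(b_{ij})$ is not identically zero, so by Lemma 5.3 we may assume that it has rank one. The Gauss map then has rank one. We can thus choose coordinates and a scaling such that $\nu=\nu(u)$, with $\nu$ and $\nu'$ independent.

Since $\nu'\cdot p_v=\nu_v\cdot p_u=0$, the vector $p_v$ is parallel to a vector $e(u)\neq0$ annihilated by $\nu$ and $\nu'$. Hence we may write $p=a(u)+\rho e(u)$.

*Part 1. We may assume that $s_\rho\ne0$.* Suppose that $s_\rho\equiv0$. Then the level surfaces of $u$ are pieces of the planes $\Pi_u=\{\nu(u)\cdot x=s(u)\}$. By the identity theorem, $h$ maps $\Pi_u$ into the line $\ell_u=a(u)+\mathbb Ce(u)$. On $\Pi_u$ the map $h$ is nonconstant, but by Lemma 5.2(i) it is constant in the direction $e(u)$.

For distinct nearby $u$ and $\tilde u$, the lines $\ell_u,\ell_{\tilde u}$ are distinct, and $\Pi_u\cap\Pi_{\tilde u}$ is a line. The map $h$ sends this line into $\ell_u\cap\ell_{\tilde u}$, so it is constant on it. The line must then be parallel to $e(u)$, since otherwise $h$ would be constant on $\Pi_u$. Likewise it is parallel to $e(\tilde u)$. Thus $\ell_u$ and $\ell_{\tilde u}$ are distinct parallel lines with a common point, which is absurd.

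*Part 2. The fibres are parabolas.* Use $(u,s)$ as coordinates. Then $p=a(u)+V(u,s)e(u)$ with $V_s\ne0$, and $S=\xi-s$ with $\xi=\nu(u)\cdot x$. The formulas below remain valid if a function of $u$ is subtracted from both $\xi$ and $s$. Put

$$\beta:=b_{uu}=-\nu'\cdot a'+V\,\nu''\cdot e\ne0 .$$

Let $\chi(u;x)$ be an affine function of $x$ whose linear part $l(u)$ satisfies $l\cdot e=1$. Then $\xi,\xi',\chi$ are affine coordinates.

By Lemma 5.2(i), the local fibres are tangent to $p_u+\xi'V_se$. The derivatives of $\xi'$ and $\chi$ along this vector are $-\beta$ and $l\cdot p_u+\xi'V_s$. Each local fibre therefore lies on a parabola

$$\xi=s,\qquad \chi=G:=A(\xi')^2+B\xi'+C,\qquad A=-\frac{V_s}{2\beta},\quad B=-\frac{l\cdot p_u}{\beta}, \tag{5.5}$$

where $A,B,C$ depend on $(u,s)$. Regard $G$ as a function of $(u,s,\xi')$, and take $\Phi=\chi-G$. Then

$$J=\chi'-G_u-\xi'G_s-\xi''(2A\xi'+B). \tag{5.6}$$

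On each parabola, $J$ is a polynomial in $\xi'$. It has no zero by Lemma 5.2(iii), so it is constant.

*Part 3. We have $\nu''\cdot e\equiv0$.* Suppose otherwise. Scale $e$ so that $\nu''\cdot e=1$, and add a multiple of $e$ to $a$ so that $\nu'\cdot a'=0$. Then $\beta=V$. Take $\chi=\xi''$, and write

$$\chi'=\alpha_0+\alpha_1\xi+\alpha_2\xi'+\alpha_3\chi,$$

with coefficients depending only on $u$.

The coefficient of $(\xi')^3$ in (5.6) gives $A_s+2A^2=0$, and $A\neq0$. After subtracting a function of $u$ from $\xi$ and $s$, we therefore have $A=1/(2s)$. By (5.5), $V=\omega(u)/s$ with $\omega\ne0$, and

$$B=-\frac{\nu''\cdot a'}{\omega}\,s-\nu''\cdot e'-\frac{\omega'}{\omega}.$$

The coefficient of $\xi'$ in (5.6) gives

$$C_s+C/s=\alpha_2+\alpha_3B-B_u-B^2 .$$

Hence $R(u,s):=sC$ is a polynomial in $s$. Each level surface of $u$ is thus an open piece of the irreducible algebraic surface

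$$2\xi\chi=(\xi')^2+2\xi B(u,\xi)\xi'+2R(u,\xi).$$

By the identity theorem, $\xi\,(h-a)=\omega e$ on this whole surface. But the surface contains points with $\xi=0$, a contradiction.

*Part 4. Conclusion.* By Part 3, $\nu\cdot e'=\nu'\cdot e'=0$, so $e$ has a constant direction. We may take $e=(0,0,1)$ and $\chi=x_3$. Then $\beta$ depends only on $u$, $\chi'=0$, and $\xi''$ is a linear combination of $\xi$ and $\xi'$.

The coefficient of $(\xi')^3$ in (5.6) now gives $A_s=0$. Hence $V$ and $B$ are affine in $s$. The coefficient of $\xi'$ then shows that $C_s$ is affine in $s$. Since $\xi,\xi'$ are coordinates for $\bar x$, each level surface of $u$ is a piece of the graph of a polynomial of degree at most two in $\bar x$.

On this whole graph $\bar h=\bar a(u)$, and $\bar a'\ne0$ because $\beta\ne0$. The graphs are therefore pairwise disjoint. A complex polynomial without zeros is constant, so the graphs are vertical translates of a single one. A linear conjugation removes its linear term, and the graphs become level sets of $q=x_3-\frac12\bar x\cdot M\bar x$.

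In the global coordinates $(\bar x,q)$, the derivatives of $\bar h$ in $\bar x$ vanish on an open set. Hence they vanish everywhere. □

**Proof of Theorem 5.1.** Let $h'$ be everywhere nilpotent.

Suppose first that the image of $h$ lies in a plane. We may assume that $h_3$ is constant. For fixed $x_3$, the map $\bar h$ has a nilpotent $2\times2$ Jacobian, so by Lemma 5.1 its image lies in a line $a+\mathbb Ce$. Since the trace vanishes, $\bar h$ is constant in the direction $e$. This is form (i). Conversely, maps of form (i) clearly have nilpotent Jacobians.

Suppose next that the image is not contained in a plane. By Lemma 5.1, $h'$ has rank two somewhere. By Lemma 5.4, we may write $h=(\varphi(q),g(\bar x,q))$, where the values of $\varphi'$ span $\mathbb C^2$. We have

$$h'=(\varphi',0)\otimes dq+(0,0,1)\otimes dh_3 .$$

With $\theta:=-\bar x\cdot M\varphi'$, the nonzero eigenvalues of $h'$ are thus those of

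$$\begin{pmatrix}\theta&1\\ g_{\bar x}\cdot\varphi'+g_q\theta&g_q\end{pmatrix}.$$

So $h'$ is nilpotent if and only if

$$g_q=\bar x\cdot M\varphi',\qquad g_{\bar x}\cdot\varphi'=0. \tag{5.7}$$

The first equation gives $g=\bar x\cdot M\varphi+k(\bar x)$. The second becomes $\varphi'(q)\cdot(M\varphi(q)+\nabla k(\bar x))=0$. Since the values of $\varphi'$ span $\mathbb C^2$, $\nabla k$ is a constant vector $w$. It follows that $\frac12\varphi\cdot M\varphi+w\cdot\varphi$ is constant, which is form (ii). Conversely, every map of form (ii) satisfies (5.7).

It remains to solve $x+th(x)=y$. In case (i), the last equation determines $x_3$. Then $\ell\cdot\bar x=\ell\cdot(\bar y-ta)$, and the unique solution has

$$\bar x=\bar y-ta-t\psi\bigl(\ell\cdot(\bar y-ta)\bigr)e .$$

In case (ii), substituting $y=x+th(x)$ into $q$ gives $q(y)=q(x)+t(w\cdot\bar y+c)-t^2\gamma$. Hence the unique solution is

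$$q_*=q(y)-t(w\cdot\bar y+c)+t^2\gamma,\qquad \bar x=\bar y-t\varphi(q_*),\qquad x_3=q_*+\tfrac12\bar x\cdot M\bar x .\qquad\square$$

For polynomials, the next result shows that the maps of the kind found in [14,15] are the only ones whose image is not planar.

**Corollary 5.1.** *Let $h:\mathbb C^3\to\mathbb C^3$ be polynomial with nilpotent Jacobian. Then $I+h$ is a polynomial automorphism. If the image of $h$ is not contained in a plane, then, up to a linear conjugation and an additive constant,*

$$h(x)=\bigl(g(q),\ -\tfrac12g(q)^2,\ x_2+x_1g(q)\bigr),\qquad q=x_3-\tfrac12x_1^2,$$

*for a nonconstant polynomial $g$.*

**Proof.** A bijective polynomial map of $\mathbb C^n$ has a polynomial inverse [13], which gives the first assertion.

For the second, $h$ has form (ii), with $\varphi$ polynomial and not contained in a line. If $M=0$, then either $h_3$ is constant or $\varphi$ lies in a line. If $M$ is invertible, then a product of two nonconstant affine functions is constant along $\varphi$. One factor is then constant along $\varphi$, so again $\varphi$ lies in a line.

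Hence $M$ has rank one, and we may take $M=\operatorname{diag}(1,0)$. Then $w_2\ne0$, since otherwise $\varphi_1$ would be constant. Scale $x_2$ so that $w_2=1$, and put $g=\varphi_1+w_1$. □

**Corollary 5.2.** *Let $f:\mathbb R^3\to\mathbb R^3$ be the restriction of an entire map. Suppose that all eigenvalues of every $f'(x)$ equal a fixed number $\lambda\ge0$. Then (2.1) has exactly one solution $(x(\mu),s(\mu))$ for each $\mu>0$, and it is continuous in $\mu$. If $\lambda>0$, then $x(\mu)$ converges to a solution of (1.1) as $\mu\downarrow0$.*

**Proof.** Put $h=f-\lambda I$. The identity $(h')^3=0$ extends from $\mathbb R^3$ to $\mathbb C^3$. By Theorem 5.1, $f+\mu I$ is a bijection of $\mathbb C^3$ whenever $\lambda+\mu>0$. It commutes with complex conjugation, so it is also a bijection of $\mathbb R^3$.

By the implicit function theorem, the inverse is jointly continuous in $\mu$ and its argument. Proposition 2.1 now gives the first assertion. If $\lambda>0$, this continuity holds at $\mu=0$ too, so $x(\mu)\to f^{-1}(0)$. □

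## 6. Further discussions and examples

In the first two examples $h$ is the map (1.3), so (4.1) holds with $\varepsilon=1$.

**Example 6.1.** For $t=2$ and $y=(0,1,0)$, we have $Q=v^3/6-v$ and $\Omega_2=(v^4-12v^2+24)/12$. The roots with $Q>0$ are

$$v=-\sqrt{6-2\sqrt3}\qquad\text{and}\qquad v=\sqrt{6+2\sqrt3}.$$

The two solutions of $x+2h(x)=y$ are therefore

$$x=(\rho v^2-2v,\ 1-2\rho v,\ 2\rho),\qquad \rho=\frac{3v^2+6}{v^3-6v}.$$

**Example 6.2.** The smoothing path can break even when the original system has a unique solution. Consider (1.1) with $m=0$ and

$$f(x)=x+3h(x)-\bigl(0,3,-\tfrac32\bigr).$$

The Jacobian of $f$ is unipotent. The equation $f(x)+\mu x=0$ reads $x+th(x)=t(0,1,-\frac12)$, with $t=3/(1+\mu)$. Here $Q=v^2(v-3t/2)/6$, which is positive exactly for $v>3t/2$, and

$$\Omega_t(3t/2)=t^2-1-\tfrac9{64}t^4 .$$

By (3.2), there is one solution if this number is negative, and none otherwise.

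The number is negative at $t=3$ and for $0<t\le1$. It is positive at $t=6/5$ and $t=12/5$, and hence between them, being concave in $t^2$. So there is a unique solution for $\mu=0$ and for every $\mu\ge2$, but no solution for $\frac14\le\mu\le\frac32$.

**Example 6.3.** The map

$$h(x)=(\cos q,\ \sin q,\ x_1\cos q+x_2\sin q),\qquad q=x_3-\tfrac12(x_1^2+x_2^2),$$

has form (ii) with $M=I$. Thus an invertible $M$, which cannot occur for nonplanar polynomial maps, does occur for entire maps.

Theorem 4.2 also bears on several well-known global questions. Its map $I+h$ is not injective, although the eigenvalues of its Jacobian are bounded away from zero, as in Chamberland's conjecture [7]. The vector field $-x-h(x)$ has all Jacobian eigenvalues equal to $-1$ and infinitely many zeros, contrary to the weak Markus–Yamabe conjecture (see [5]). The map $-h$ has infinitely many fixed points, although its Jacobian has spectral radius zero everywhere.

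Our examples do not contradict [2, Theorem 4.1], which includes a growth condition. They show that, for $n\ge3$, no condition on eigenvalues that admits the identity map can replace properness in proving unique solvability for all real analytic data.

## 7. Some final remarks

A unipotent Jacobian forces bijectivity for all $C^1$ maps of the plane [8]. We have shown that in three unknowns it still does so for entire maps, including polynomials, but not for real analytic, semialgebraic maps. Polynomial counterexamples exist in some higher dimensions by [11,13]. Corollary 5.1 shows that the least such dimension is at least four, and we do not determine it here.
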